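# Critical Buffers and the Cost of Slow Learning for High Order Robust Adaptive Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A High Order Robust Adaptive Control Barrier Function (HO-RaCBF) guarantees safety through a buffer that shrinks as parameters are learned. We determine when this buffer makes stabilization impossible, and what overshoot it forces while it shrinks. We consider controllable linear systems with matched uncertainty, unbounded inputs, one affine constraint, linear class $\mathcal K$ functions, and a regressor that is linear up to a bounded term. For linear regressors, a compatible Exponentially Stabilizing Adaptive Control Lyapunov Function (ES-aCLF) exists if and only if the buffer is below an explicit critical value. Without data, exponential stabilization for every estimation error allowed by the buffer is possible if and only if the buffer is below half that value. Our main result assumes that the plant has no nonnegative real zero and that the confidence sets shrink in a strictly nested way, at a speed proportional to the adaptation gain $\gamma$. If an explicit integral $J$ is positive, then on an open set of safe states the least overshoot of any admissible input is $\exp((J+o(1))/\gamma)$ as $\gamma\to0$. Without nesting we obtain upper and lower bounds. Two case studies give the constants in closed form.

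## I. Introduction

Control barrier functions (CBFs) [2] and their high order versions [3] reduce safety to an affine inequality on the input. For systems with uncertain parameters, adaptive CBFs [4]–[6] tighten the safety condition and relax it again as data arrive. Cohen and Belta [1] brought this idea to constraints of high relative degree. Their HO-RaCBF demands a buffer equal to the norm of a regressor times a bound $\nu(t)$ on the estimation error, and they pair it with an ES-aCLF for stabilization. In one of their simulations, a baseline that keeps $\nu$ large and constant stays safe but moves away from the goal.

Such behavior may be a fault of the particular controller, or it may be built into the constraint. The buffer grows with the state and pushes the state away from the boundary, so it acts as positive feedback. For example, a double integrator with uncertain friction leads to the inequality $\ddot h+2\dot h+h\ge\nu|\dot h|$. If $\nu\ge4$, every solution that starts with $\dot h>h>0$ diverges. This suggests two questions. *How large can the buffer be before no admissible input stabilizes the system? If it starts above that level, how much overshoot is unavoidable before learning brings it down?*

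Instability caused by CBFs has been studied mainly for known models. Choi et al. [7] give minimum phase conditions that are sufficient for boundedness. For linear systems, [8] links unbounded trajectories of the minimum norm filter to positive real zeros, and [9] characterizes the safe stabilizing linear feedbacks. These works have no uncertainty buffer, and the instability studied here occurs even for plants with no zeros. Under uncertainty, Mestres and Cortés [10] give sufficient pointwise conditions for a given Lyapunov and barrier pair to be compatible. On the mathematical side, real eigenvalues are known to govern the controllability and stabilizability of time-invariant convex processes [11]–[13]. Our Lemmas 2 and 3 are in substance instances of Smirnov's theory [12], and we prove them only to be self-contained. That theory does not give the transient caused by a constraint that changes with time.

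In this paper we answer both questions for the class described in the abstract. We attach to each confidence set a set of *blocked* exponential rates. The largest one determines the growth that a constant buffer can force (Theorem 1). It also yields exact thresholds for compatibility with an ES-aCLF and for stabilization without data (Theorem 2). Our main result, Theorem 3, shows that under strictly nested slow learning the optimal overshoot exponent is the integral of the largest blocked rate, whenever that integral is positive. The largest rate may jump, and the linear functionals certifying it need not vary continuously. The key step is a comparison between certificates that makes such regularity unnecessary. To our knowledge, these thresholds and the overshoot law are new.

## II. Mathematical Preliminaries

Consider the system $\dot x=f(x)+Y(x)\theta+g(x)u$ of [1] in the matched form

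$$\dot x=Ax+Bv,\qquad v=\varphi_0(x)+\Phi(x)\theta+u. \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\theta\in\mathbb R^p$ is unknown. The known maps $\varphi_0$ and $\Phi$ are locally Lipschitz and vanish at the origin. The safety constraint is $h(x)=Hx+h_0\ge0$.

**Assumption 1.** The pair $(A,B)$ is controllable, $h_0>0$, and $h$ has relative degree $r$. That is, $HA^iB=0$ for $i<r-1$ and $\beta:=HA^{r-1}B\ne0$. The class $\mathcal K$ functions are linear, with slopes $a_1,\dots,a_r>0$.

Let $\psi_0=h$ and $\psi_i=\dot\psi_{i-1}+a_i\psi_{i-1}$. With $\chi_i(s)=\prod_{j\le i}(s+a_j)$, we have $\psi_i=H\chi_i(A)x+\chi_i(0)h_0$ for $i<r$, and

$$\psi_r=w(x,v)+d,\qquad w(x,v):=H\chi_r(A)x+\beta v,\qquad d:=\chi_r(0)h_0>0.$$

The safe set $\mathcal S=\{x:\psi_i(x)\ge0,\ 0\le i<r\}$ is forward invariant whenever $\psi_r\ge0$. Fix $v_0$ with $\beta v_0=1$. Moving along $Bv_0$ increases $\psi_{r-1}$ and leaves the lower $\psi_i$ unchanged. Hence

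$$\rho Bv_0\in\operatorname{int}\mathcal S\quad\text{for all }\rho\ge0. \tag{2}$$

**Assumption 2.** The regressor $z(x):=L_Y\psi_{r-1}(x)^\top=(\beta\Phi(x))^\top$ equals $Cx+\zeta(x)$, where $C$ is a matrix and $\zeta$ is bounded.

Both assumptions are in force throughout Sections III and IV. They imply $\|z(x)\|\le L\|x\|$ for some $L>0$.

Given an estimate $\hat\theta$ and a buffer $\nu$, the HO-RaCBF of [1] allows the inputs

$$\hat K_{\rm cbf}(x,\hat\theta,\nu)=\{u:\ w(x,\varphi_0(x)+\Phi(x)\hat\theta+u)+d\ge\nu\|z(x)\|\}.$$

This set is never empty, since $\beta\neq0$. Under the concurrent learning law of [1], the error $\tilde\theta=\theta-\hat\theta$ and the buffer satisfy

$$\dot{\tilde\theta}=-\gamma\Lambda(t)\tilde\theta,\qquad \nu(t)=\nu_0e^{-\gamma\int_0^t\lambda(s)\,ds},\qquad\|\tilde\theta(0)\|\le\nu_0. \tag{3}$$

Here $\Lambda(t)\succeq0$ is the Gram matrix of the history stack and $\lambda(t)$ is its least eigenvalue. In particular, $\|\tilde\theta(t)\|\le\nu(t)$.

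A $C^1$ function $V$ is an *ES-aCLF* [1] if there are $c_1,c_2,c_3>0$ such that $c_1\|x\|^2\le V(x)\le c_2\|x\|^2$ and the set

$$K_{\rm clf}(x,\bar\theta)=\{u:\ \nabla V(x)(Ax+B(\varphi_0(x)+\Phi(x)\bar\theta+u))\le-c_3V(x)\}$$

is nonempty for all $x$ and $\bar\theta$.

Write $\mathbb B(c,\kappa)$ for the closed ball with center $c$ and radius $\kappa$. For a nonempty compact convex set $E\subset\mathbb R^p$, put $N_E(z)=\max_{\eta\in E}\eta^\top z$. In terms of the true effective input $v$, the condition $u\in\hat K_{\rm cbf}$ reads

$$w(x,v)+d\ge N_E(z(x)),\qquad E=\mathbb B(\tilde\theta,\nu). \tag{4}$$

Thus $E$ is $\theta$ minus the confidence set. Other convex sets $E$ describe worst-case constraints over other confidence sets, such as those of [17].

A *motion* is a pair $(x,v)$ solving $\dot x=Ax+Bv$ with $v$ locally integrable. It is *admissible* if the inequality in (4) holds almost everywhere, with $E$ possibly depending on time. Admissible motions starting in $\mathcal S$ are safe whenever $0\in E$.

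## III. Critical Buffers

This section treats a constant set $E$. For real $\sigma$, let

$$X_\sigma=\{(x,v):Ax+Bv=\sigma x\},$$

so that $e^{\sigma t}(x,v)$ is a motion for each $(x,v)\in X_\sigma$. On this subspace, $w(x,v)=\chi_r(\sigma)Hx$.

**Definition 1.** A vector $\eta$ *blocks* the rate $\sigma$ if $w(x,v)=\eta^\top Cx$ on $X_\sigma$. A set blocks $\sigma$ if one of its elements does. Let $s(E)\in[-\infty,\infty)$ be the supremum of the rates blocked by $E$, and let $s_+(E)=\max\{s(E),0\}$. The *critical buffer* is

$$\nu^\star=\inf\{\|\eta\|:\eta\text{ blocks some }\sigma\ge0\}.$$

**Lemma 1.**

1. A vector $\eta$ blocks $\sigma$ if and only if there is $\ell\in\mathbb R^n$ with
$$\ell^\top(Ax+Bv-\sigma x)=w(x,v)-\eta^\top Cx\quad\text{for all }(x,v). \tag{5}$$
In that case $\ell^\top B=\beta$, and $\ell$ stays bounded when $(\sigma,\eta)$ does.
2. The set $E$ does not block $\sigma$ if and only if $X_\sigma$ contains a *strict mode*, meaning a pair with $w(x,v)>N_E(Cx)$.
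3. The set of blocking pairs $(\sigma,\eta)$ is closed, and a bounded set blocks no sufficiently large rate. Hence $s(E)$ and $\nu^\star$ are attained when finite.

*Proof.* By controllability, $[A-\sigma I,\ B]$ has full row rank for every $\sigma$, and its kernel is $X_\sigma$. This gives 1). It also shows that the orthogonal projector $\Pi_\sigma$ onto $X_\sigma$ is continuous in $\sigma$, which gives the closedness in 3).

For 2), the restrictions to $X_\sigma$ of the functionals $\eta^\top Cx$, $\eta\in E$, form a compact convex set. By separation, the restriction of $w$ lies outside this set exactly when a strict mode exists.

Finally, along $((\sigma I-A)^{-1}Bv_0,v_0)\in X_\sigma$ we have $x\to0$ and $w\to1$ as $\sigma\to\infty$. So bounded vectors cannot block large rates. ∎

Applying part 2) to balls centered at the origin gives

$$\frac1{\nu^\star}=\sup_{\sigma\ge0}\ \min\{\|Cx\|:(x,v)\in X_\sigma,\ \chi_r(\sigma)Hx=1\}, \tag{6}$$

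with $\min\emptyset=\infty$. Thus $\nu^\star>0$ exactly when $(A,B,H)$ has no zero on $[0,\infty)$, meaning that $Hx\not\equiv0$ on each such $X_\sigma$. For a single input plant with this property, (6) is the peak gain of the transfer function from $w$ to $Cx$ along the nonnegative *real* axis.

Call a motion *feasible* if it satisfies the homogeneous constraint $w(x,v)\ge N_E(Cx)$. Feasible motions form a convex cone and can be concatenated. The next lemma first accelerates the state onto a fast exponential motion and then slows that motion down through unblocked rates. The slowing step resembles the quasi-static deformations of [14].

**Lemma 2.** For each $\sigma_0>s(E)$ there is $M$ such that every $x_0$ starts a feasible motion with $\|x(t)\|+\|v(t)\|\le Me^{\sigma_0t}\|x_0\|$.

*Proof.* Write $a\leadsto b$ if a feasible motion leads from $a$ to a positive multiple of $b$. This relation is transitive. We use one consequence of controllability:

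(P) If a motion with continuous $v$ is strictly feasible on $[0,T]$, then every state near $x(0)$ can be steered feasibly, in time $T$, to every state near $x(T)$.

*Slowing down.* Let $(x,v)$ be a strict mode of rate $\sigma\ge\sigma_0$. Applying (P) to $e^{\sigma t}(x,v)$ gives $x'\leadsto x''$ for all $x',x''$ near $x$. So mutual reachability is an equivalence relation with open classes on the strict modes of rates at least $\sigma_0$.

For each such rate, the strict modes form a nonempty convex set, and therefore lie in one class. For $\sigma'$ near $\sigma$, the pair $\Pi_{\sigma'}(x,v)$ is a nearby strict mode. The class is thus locally constant in $\sigma$, hence constant on $[\sigma_0,\infty)$.

*Speeding up.* The globally Lipschitz feedback
$$v=\big(N_E(Cx)-H\chi_r(A)x+1\big)v_0$$
gives $w=N_E(Cx)+1$. Let $(\bar x,\bar v)$ be its motion from the origin, which is exponentially bounded. For large $\sigma\ge\sigma_0$, the Laplace transform $(\hat x,\hat v)$ of this motion at $\sigma$ lies in $X_\sigma$. By Jensen's inequality it is a strict mode.

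Let $R_T$ be the convex cone of states reached feasibly from the origin at time $T$. These cones increase with $T$. Let $R$ be their union. By (P), $\bar x(t)\in\operatorname{int}R$ for $t>0$. Every nonzero functional that is nonnegative on $R$ is therefore positive at $\hat x$, so $\hat x\in\operatorname{int}R$. A simplex around $\hat x$ then lies in some $R_T$.

Take any feasible motion $\tilde x$ from $x_0$, for instance the one produced by the same feedback. For large $\rho$ we have $\rho\hat x-\tilde x(T)\in R_T$. Adding the two motions shows that $x_0\leadsto\hat x$.

*Conclusion.* Every $x_0$ can now be steered to a strict mode of rate $\sigma_0$, which it then follows. All the inputs used are piecewise continuous. Do this for the $2n$ signed coordinate vectors and take nonnegative combinations. ∎

We now return to the constraint (4).

**Theorem 1.** Let $E$ be constant.

1. If $s(E)>0$, there is a nonempty open subset of $\mathcal S$ from which every admissible motion satisfies $\liminf_{t\to\infty}e^{-s(E)t}\|x(t)\|>0$.
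2. If $\sigma\ge0$ and $\sigma>s(E)$, there is $M$ such that every $x_0$ starts an admissible motion with $1+\|x(t)\|\le Me^{\sigma t}(1+\|x_0\|)$. In particular, bounded admissible motions exist from every state when $s(E)<0$.

*Proof.* Put $\delta_E=\max_{\eta\in E}\|\eta\|\cdot\sup_x\|\zeta(x)\|$ and $\bar d=d+\delta_E$. Every admissible motion satisfies

$$w(x,v)+\bar d\ge N_E(Cx). \tag{7}$$

For 1), take $\ell$ from (5) with $\sigma=s(E)$, and let $y=\ell^\top x-\bar d/\sigma$. Then (5) and (7) give $\dot y\ge\sigma y$. The open set $\{x\in\operatorname{int}\mathcal S:y>0\}$ is nonempty by (2), since $\ell^\top Bv_0=1$.

For 2), scale a strict mode $(x_\sigma,v_\sigma)$ so that $w-N_E(Cx)\ge\delta_E$ on it. Add $e^{\sigma t}(x_\sigma,v_\sigma)$ to the motion given by Lemma 2 from $x_0-x_\sigma$. The sum satisfies $w\ge N_E(Cx)+\delta_E\ge N_E(z(x))$. ∎

To pass from motions to feedback, we need a Lyapunov function.

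**Lemma 3.** If $s(E)<0$, there are $c_1,c_2,c_3>0$ and a $C^1$ function $V$, positively homogeneous of degree two, with $c_1\|x\|^2\le V\le c_2\|x\|^2$ and the following property. For every $x$ there is $v$ such that

$$w(x,v)\ge N_E(Cx),\qquad\nabla V(x)(Ax+Bv)\le-c_3V(x).$$

*Proof.* Let $W(y)$ be the infimum of $\int_0^\infty(\|x\|^2+\|v\|^2)\,dt$ over feasible motions from $y$. This function is convex and positively homogeneous of degree two. Lemma 2 bounds it above by a multiple of $\|y\|^2$. A positive lower bound of the same form follows because $-\frac d{dt}\|x\|^2$ is at most a constant times the integrand. The upper bound and convexity give $\|q\|=O(\|y\|)$ for $q\in\partial W(y)$.

Fix $q\in\partial W(y)$ and a small $t>0$. Choose a feasible motion of cost at most $W(y)+t^2$, and let $(y_t,v_t)$ be its average over $[0,t]$. Its cost after time $t$ is at least $W(x(t))\ge W(y)+q^\top(x(t)-y)$. By Jensen's inequality,

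$$q^\top(Ay_t+Bv_t)+\|y_t\|^2+\|v_t\|^2\le t,\qquad w(y_t,v_t)\ge N_E(Cy_t).$$

As $t\to0$, the averages stay bounded and $y_t\to y$. A limit point $v$ of $v_t$ satisfies $w(y,v)\ge N_E(Cy)$ and $q^\top(Ay+Bv)\le-\|y\|^2$.

Now let $V(x)=\min_y\{W(y)+\|x-y\|^2/(2\varepsilon)\}$ be the Moreau envelope of $W$. It is $C^1$, homogeneous, and has quadratic bounds. At the minimizer $y$, its gradient is $q=(x-y)/\varepsilon\in\partial W(y)$. Hence $\|x-y\|=O(\varepsilon\|y\|)$.

Take $v$ as above and put $v'=v+K\|x-y\|v_0$, where $K$ is a Lipschitz constant in $x$ of $w-N_E(Cx)$. Then $w(x,v')\ge N_E(Cx)$, and

$$q^\top(Ax+Bv')\le-(1-O(\varepsilon))\|y\|^2.$$

A small $\varepsilon$ completes the proof. ∎

The controller in [1] keeps a separate estimate for the ES-aCLF, which we denote by $\bar\theta$. When both constraints are placed in one quadratic program, the Lyapunov constraint is relaxed. The next theorem says exactly when some ES-aCLF needs no relaxation, and when no data are needed at all.

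**Theorem 2.** Suppose that $\Phi$ is linear in $x$, so that $z=Cx$, and let $\kappa>0$.

1. If $\kappa<\nu^\star$, there is an ES-aCLF such that
$$K_{\rm clf}(x,\bar\theta)\cap\hat K_{\rm cbf}(x,\hat\theta,\nu)\ne\emptyset$$
for all $x$ whenever $\nu+\|\bar\theta-\hat\theta\|\le\kappa$. If $\kappa\ge\nu^\star$, no ES-aCLF has this property, even for $x\in\mathcal S$, $\bar\theta=\hat\theta$ and $\nu=\kappa$.
2. If $2\kappa<\nu^\star$, there are a globally Lipschitz map $k$ and constants $M,\varepsilon>0$, all independent of $\theta$, with the following property. Whenever $\|\tilde\theta(t)\|\le\nu(t)\le\kappa$ for all $t$, the input $u=k(x)-\varphi_0(x)-\Phi(x)\hat\theta$ lies in $\hat K_{\rm cbf}$ and gives
$$\|x(t)\|\le Me^{-\varepsilon t}\|x(0)\|. \tag{8}$$
If $2\kappa\ge\nu^\star$, there is a constant error with $\|\tilde\theta\|\le\kappa$ for which no controller admissible for $\nu\equiv\kappa$ achieves a bound (8) on all of $\mathcal S$.

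*Proof.* We start with the obstruction. Suppose that $E$ blocks some $\sigma\ge0$. By (5), admissible motions satisfy $\frac d{dt}\ell^\top x\ge\sigma\ell^\top x-d$. From the safe state $\rho Bv_0$, this gives

$$\ell^\top x(t)\ge\rho-dt\quad\text{for }0\le t<\rho/d. \tag{9}$$

Fixing $t$ large and letting $\rho\to\infty$ contradicts any bound (8).

If $2\kappa\ge\nu^\star$, choose $\eta$ attaining $\nu^\star$ and put $\tilde\theta=\eta/2$. Then $\eta\in\mathbb B(\tilde\theta,\kappa)$, which proves the negative part of 2).

For the negative part of 1), suppose such an ES-aCLF exists and take $\theta=\hat\theta$. At each nonzero $x\in\mathcal S$, add a small multiple of $v_0$ to a compatible input. Both inequalities become strict, with $c_3/2$ in place of $c_3$. A partition of unity, as in [15], gives a smooth feedback satisfying them near $\mathcal S\setminus\{0\}$. Its trajectories stay in $\mathcal S$ and obey a bound (8) as long as they avoid the origin. Since $\mathbb B(0,\kappa)$ blocks a nonnegative rate, (9) keeps them away from the origin on $[0,\rho/d)$. This gives the same contradiction.

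For the positive part of 1), take $V$ and $v$ from Lemma 3 with $E=\mathbb B(0,\kappa)$. The input $u=v-\varphi_0-\Phi\bar\theta$ lies in $K_{\rm clf}(x,\bar\theta)$ for every $\bar\theta$, so $V$ is an ES-aCLF. It also lies in $\hat K_{\rm cbf}$, because

$$w(x,v)+(\hat\theta-\bar\theta)^\top Cx\ge(\kappa-\|\hat\theta-\bar\theta\|)\|Cx\|\ge\nu\|Cx\|.$$

For the positive part of 2), use Lemma 3 with $E=\mathbb B(0,2\kappa)$. Fix a unit vector $x$ and put $q=\nabla V(x)B$. We claim that some $e\in\mathbb R^m$ satisfies

$$w(x,e)\ge\kappa\|Cx\|,\qquad\nabla V(x)(Ax+Be)+\kappa\|q\Phi(x)\|\le-c_3V(x). \tag{10}$$

If $q$ is not a nonnegative multiple of $\beta$, there is $e_1$ with $\beta e_1\ge0>qe_1$. Add a large multiple of $e_1$ to any solution of the first inequality. If $q=\mu\beta$ with $\mu\ge0$, then $\|q\Phi(x)\|=\mu\|Cx\|$, and $e=v-\kappa\|Cx\|v_0$ works.

As before, make (10) strict with $c_3/2$ and glue the inputs into a smooth map on the unit sphere. Its homogeneous extension $k$ is globally Lipschitz and satisfies (10) everywhere, with $c_3/2$. The true effective input is $k(x)+\Phi(x)\tilde\theta$. Therefore $\dot V\le-c_3V/2$. ∎

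**Remark 1 (Choice of gains).** If $\nu^\star>0$, raising $a_r$ makes $\nu^\star$ arbitrarily large. Indeed, suppose that $\eta\in\mathbb B(0,\kappa)$ blocks $\sigma\ge0$ for a gain $a'>a_r$. Then $\eta(\sigma+a_r)/(\sigma+a')$ blocks $\sigma$ for the gain $a_r$. This bounds $\sigma$ independently of $a'$, and so contradicts $\nu^\star>0$ when $a'$ is large. Formula (6) tells the designer exactly how much gain is required.

**Remark 2 (Quadratic functions do not suffice).** Take a chain of $r=2j$ integrators with $z=h^{(j)}$ and $a_i=1$. The transfer function from $w$ to $z$ is $G(s)=s^j/(s+1)^{2j}$, so $\nu^\star=4^j$.

Write the system as $\dot x=A_0x+Bw$, and suppose that $V=x^\top Px$ is compatible with the buffer $\kappa$ on all of $\mathbb R^n$. Scaling $x$ and using symmetry gives
$$2x^\top PA_0x+2\kappa|x^\top PB|\,|z|\le-c_3V.$$
This is quadratic stability under a perturbation of norm $\kappa$, which requires $\kappa\|G\|_\infty<1$ [16]. Hence $\kappa<2^j=\sqrt{\nu^\star}$.

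## IV. The Cost of Slow Learning

We now let the confidence set shrink. If it initially blocks a positive rate, some safe states are driven outward until learning releases them. We compute the least possible size of this excursion.

**Definition 2.** A family $(E_\tau)_{\tau\ge0}$ of nonempty compact convex sets is *strictly shrinking* if $E_{\tau'}\subset\operatorname{int}E_\tau$ for $\tau'>\tau$ and $\max_{\eta\in E_\tau}\|\eta\|\to0$. For $\gamma>0$, impose (4) with $E=E_{\gamma t}$ at time $t$. The *least overshoot* $P_\gamma(x_0)$ is the infimum of $\sup_t\|x(t)\|$ over the admissible motions from $x_0$ that converge to the origin.

**Theorem 3.** Suppose that $\nu^\star>0$ and that $(E_\tau)$ is strictly shrinking. Then

$$J:=\int_0^\infty s_+(E_\tau)\,d\tau$$

is finite, and $\limsup_{\gamma\to0}\gamma\ln P_\gamma(x_0)\le J$ for every $x_0$. If $J>0$, there is a nonempty open set $\mathcal O\subset\mathcal S$ on which

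$$\lim_{\gamma\to0}\gamma\ln P_\gamma(x_0)=J.$$

On $\mathcal O$, the lower bound $\sup_t\|x(t)\|\ge\exp((J-o(1))/\gamma)$ holds uniformly over all admissible motions, whether or not they converge.

*Proof.* The integrand is nonincreasing and bounded. It vanishes once all elements of $E_\tau$ have norm below $\nu^\star$. So $J$ is finite. Fix $\varepsilon>0$.

*Upper bound.* The condition $\nu^\star>0$ does not depend on $C$. We may therefore apply Lemmas 1 and 2 with $C$ replaced by the identity and $E$ by a small ball in $\mathbb R^n$. For some $\varrho>0$, this gives exponentially decaying motions from all states, with uniform constants, that satisfy $w\ge\varrho\|x\|$. They are admissible as soon as $E_{\gamma t}\subset\mathbb B(0,\varrho/L)$.

Choose $0=\tau_0<\dots<\tau_K$, with $\tau_K$ large enough for this inclusion, and rates $\sigma_j>s_+(E_{\tau_{j-1}})$ such that

$$\sum_j\sigma_j(\tau_j-\tau_{j-1})\le J+\varepsilon.$$

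On $[\tau_{j-1}/\gamma,\tau_j/\gamma]$, use the motion of Theorem 1, part 2), for the set $E_{\tau_{j-1}}$ and the rate $\sigma_j$. It is admissible because the sets are nested. After time $\tau_K/\gamma$, use a decaying motion. The overshoot is at most $M'e^{(J+\varepsilon)/\gamma}(1+\|x_0\|)$, where $M'$ does not depend on $\gamma$.

*Lower bound, step 1: certificates.* Since $J>0$, we can fix $\bar\tau>0$ with $\underline\sigma:=s(E_{\bar\tau})>0$. Choose $\delta>0$ and $0=\tau_0<\dots<\tau_K$ such that the rates $\sigma_j:=s(E_{\tau_j+\delta})$ satisfy

$$\sigma_1>\dots>\sigma_K>0,\qquad\sigma_1\ge\underline\sigma,\qquad I_K\ge J-\varepsilon,$$

where $I_j:=\sum_{i\le j}\sigma_i(\tau_i-\tau_{i-1})$. To obtain these, take $\delta$ small and a fine lower Riemann sum of $\tau\mapsto s_+(E_{\tau+\delta})$. Then discard the intervals with rate zero and merge adjacent intervals with equal rates.

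Let $\eta_j\in E_{\tau_j+\delta}$ block $\sigma_j$, with vector $\ell_j$ as in (5). By strict nesting, there is $\varrho_0>0$ such that

$$\mathbb B(\eta_j,\varrho_0)\subset E_\tau\quad\text{for all }j\text{ and all }\tau\le\tau_j. \tag{11}$$

Take $\bar d$ as in (7) for the set $E_0$. Then (7) holds at time $t$ with $E=E_{\gamma t}$. Along any admissible motion, define

$$y_j=\ell_j^\top x-\bar d/\sigma_j,\qquad b_j=w(x,v)+\bar d-\eta_j^\top Cx.$$

By (5), $\dot y_j=\sigma_jy_j+b_j$.

Lemma 1 bounds $\|\ell_1\|$ independently of $\varepsilon$. So there is $\rho$, independent of $\varepsilon$, such that $y_1(0)\ge1$ for every initial state in

$$\mathcal O=\{x\in\operatorname{int}\mathcal S:\|x-\rho Bv_0\|<1\}.$$

This set is nonempty by (2). Fix $x_0\in\mathcal O$.

*Step 2: comparing the certificates.* Put $t_j=\tau_j/\gamma$. On $[0,t_j]$, (7) and (11) give

$$b_j\ge\varrho_0\|Cx\|\ge0.$$

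For every $i$ we also have $|b_i-b_j|\le\operatorname{diam}(E_0)\|Cx\|$. With $Q=1+\operatorname{diam}(E_0)/\varrho_0$, it follows that

$$|b_i|\le Qb_j\quad\text{almost everywhere on }[0,t_j]. \tag{12}$$

After time $t_i$, the controller may be able to reduce $y_i$. Inequality (12) says that doing so forces a proportional increase in each later $y_j$ whose certificate is still valid.

To use this, set $\omega_1=1$ and $\omega_j=Q\sum_{i<j}\omega_i$, and define

$$Z_j=\omega_jy_j+\sum_{i<j}\omega_i|y_i|.$$

For $i<j$, almost everywhere on $[0,t_j]$,

$$\tfrac d{dt}|y_i|\ge\sigma_i|y_i|-|b_i|\ge\sigma_j|y_i|-Qb_j.$$

The terms containing $b_j$ cancel in the weighted sum. Therefore

$$\dot Z_j\ge\sigma_jZ_j\quad\text{almost everywhere on }[0,t_j]. \tag{13}$$

*Step 3: chaining.* We show by induction that

$$Z_j(t_j)\ge(1-o(1))e^{I_j/\gamma}, \tag{14}$$

where $o(1)$ refers to $\gamma\to0$ and does not depend on the motion. For $j=1$, this follows from (13).

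For the inductive step, note that $Z_{j+1}\ge Z_j+\omega_{j+1}y_{j+1}$. Since $b_{j+1}\ge0$ on $[0,t_{j+1}]$,

$$y_{j+1}(t_j)\ge-|y_{j+1}(0)|\,e^{\sigma_{j+1}\tau_j/\gamma}.$$

The rates are strictly decreasing, so $\sigma_{j+1}\tau_j<I_j$. Hence $Z_{j+1}(t_j)\ge(1-o(1))e^{I_j/\gamma}$. Applying (13) on $[t_j,t_{j+1}]$ proves (14) for $j+1$.

Finally, $Z_K\le M''(1+\|x\|)$ with $M''$ independent of $\gamma$. Thus $\gamma\ln\|x(t_K)\|\ge J-\varepsilon-o(1)$, uniformly over admissible motions. Letting $\varepsilon\to0$ in both bounds completes the proof. ∎

We apply this to the learning law (3). Write $\tilde\theta_0=\tilde\theta(0)$ and

$$\mathcal J(\kappa)=\int_0^\kappa s_+(\mathbb B(0,\xi))\,\frac{d\xi}\xi.$$

The integrand vanishes for $\xi<\nu^\star$.

**Corollary 1.** Suppose that $\nu^\star>0$, and let the error and buffer obey (3).

1. Suppose that $\Lambda\succ0$ is constant and $\|\Lambda\tilde\theta_0\|<\lambda\nu_0$. Then Theorem 3 applies with $E_\tau=\mathbb B(e^{-\Lambda\tau}\tilde\theta_0,\nu_0e^{-\lambda\tau})$. If $\tilde\theta_0=0$, then $J=\mathcal J(\nu_0)/\lambda$.
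2. Suppose that the stack, which may be filled online, satisfies $\lambda(t)\le\bar\lambda$ for a fixed $\bar\lambda>0$. If $J_-:=\mathcal J(\nu_0-\|\tilde\theta_0\|)/\bar\lambda$ is positive, then every admissible motion from a nonempty open subset of $\mathcal S$ has overshoot at least $\exp((J_--o(1))/\gamma)$.
3. Suppose that $\lambda(t)\ge\underline\lambda>0$ for all $t$. Then every state starts a convergent admissible motion with overshoot at most $\exp((J_++o(1))/\gamma)$, where $J_+=\mathcal J(\nu_0+\|\tilde\theta_0\|)/\underline\lambda$.

*Proof.* In 1), the center of $E_\tau$ moves with speed at most $e^{-\lambda\tau}\|\Lambda\tilde\theta_0\|$. The radius decreases at the larger rate $\lambda\nu_0e^{-\lambda\tau}$, so the family is strictly shrinking. A change of variables shows that the family $\mathbb B(0,\kappa e^{-\lambda\tau})$ has exponent $\mathcal J(\kappa)/\lambda$.

For 2) and 3), (3) gives $\|\tilde\theta(t)\|\le\|\tilde\theta_0\|\nu(t)/\nu_0$. Hence $\mathbb B(\tilde\theta(t),\nu(t))$ contains $\mathbb B(0,(\nu_0-\|\tilde\theta_0\|)e^{-\gamma\bar\lambda t})$ in case 2). In case 3), it is contained in $\mathbb B(0,(\nu_0+\|\tilde\theta_0\|)e^{-\gamma\underline\lambda t})$. Apply Theorem 3 to these families. ∎

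**Remark 3.** The lower bounds hold even for a controller that knows $\theta$, and even when the estimate is exact from the start. They are a cost of the constraint itself. The upper bounds are statements about the best admissible input, whose construction uses $\theta$. In part 1), the stored data determine $\theta$. We make no claim that the minimum norm filter of [1] attains these bounds.

## V. Case Studies

### A. Robotic Navigation

The navigation example of [1] has a quadratic barrier, so it lies outside Assumption 1. A direct argument nevertheless gives an exact threshold.

Consider a planar unit mass with two uncertain friction coefficients. Let $q$ be its position relative to the center of one circular obstacle, and let $h=\|q\|^2-R^2$. The goal lies strictly outside the obstacle. The regressor is $z=-\frac d{dt}(q_1^2,q_2^2)$, so $z_1+z_2=-\dot h$. For a constant buffer and a constant error $\tilde\theta=(e,e)$ with $\|\tilde\theta\|\le\nu$, the constraint is

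$$\ddot h+(a_1+a_2)\dot h+a_1a_2h\ge\nu\|z\|-e\dot h. \tag{15}$$

**Theorem 4.** In this example, every safe state can be brought admissibly to rest at the goal if and only if

$$\kappa:=\nu/\sqrt2-e<(\sqrt{a_1}+\sqrt{a_2})^2.$$

Otherwise, all admissible motions from a nonempty open set of safe states diverge exponentially.

*Proof.* Let $\pi_\kappa(\sigma)=\sigma^2+(a_1+a_2-\kappa)\sigma+a_1a_2$. The stated inequality holds exactly when $\pi_\kappa$ has no nonnegative real root.

Suppose that it has roots $0<\sigma_1\le\sigma_2$. Since $\|z\|\ge\dot h/\sqrt2$, (15) implies that $y=\dot h-\sigma_1h$ satisfies $\dot y\ge\sigma_2y$. If $y(0)>0$ and $h(0)>0$, then $h(t)\ge h(0)e^{\sigma_1t}$.

Now suppose that there is no nonnegative root. The system is fully actuated, so we may prescribe $q=\sqrt{h+R^2}\,(\cos\phi,\sin\phi)$. Choose a smooth $\phi(t)$ that matches the initial position and velocity and equals $\pi/4$ for $t\ge1$. Then $z$ is affine in $(h,\dot h)$. On $[0,1]$, solve (15) as an equation with $1$ added to its right side. This gives $\psi_2\ge1$, so $h(1)>0$.

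For $t\ge1$ we have $\|z\|=|\dot h|/\sqrt2$. If $\dot h(1)<0$, a large constant $\ddot h$ brings the mass admissibly to rest with $h>0$. If $\dot h(1)>0$, follow (15) with equality. This is the linear equation with characteristic polynomial $\pi_\kappa$, whose solutions either oscillate or tend to zero. So $\dot h$ vanishes in finite time, again with $h>0$.

At rest with $h>0$, (15) holds strictly. A sufficiently slow traversal of a path to the goal in $\{h>0\}$ is therefore admissible. ∎

Take the values $a_1=a_2=1$, $\theta=(1,1)$ and $\hat\theta=0$ from [1], with parameter set $[0,b]^2$. Then $\nu=\sqrt2\,b$, and the threshold is $b=5$. The simulations in [1] start at rest, where a slow admissible route exists. The theorem therefore does not explain those particular runs. It identifies when no choice of controller can give global convergence.

### B. Inverted Pendulum

Consider the pendulum of [1], with mass $\mathrm m$ and length $l$. Keep only the constraint $h=x_1+\pi/4$, and let $a_1=a_2=a$. The regressor is $z=(\sin(x_1)/l,\,-x_2/\mathrm m)$, so Assumptions 1 and 2 hold.

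On $X_\sigma$, the state is a multiple of $(1,\sigma)$. The ball $\mathbb B(0,\kappa)$ thus blocks $\sigma\ge0$ exactly when $\mathrm m(\sigma+a)^2\le\kappa\sigma$. This gives

$$\nu^\star=4a\mathrm m.$$

For $\kappa\ge\nu^\star$, let $s$ be the larger root of $\mathrm m(s+a)^2=\kappa s$. Along this branch, $d\kappa/\kappa=(s-a)\,ds/(s(s+a))$. Therefore

$$\mathcal J(\kappa)=s-a-2a\ln\frac{s+a}{2a}.$$

Since $\mathcal J(\kappa)\sim\kappa/\mathrm m$ for large $\kappa$, the overshoot exponent grows linearly with the initial uncertainty.

The design in [1] has $\mathrm m=0.7$, $a=5$ and $\nu_0=\sqrt{45}$. Thus $2\nu_0\approx13.4$ is just below $\nu^\star=14$, and no allowed error blocks a nonnegative rate. With $a=1$, the critical buffer falls to $2.8$. For an exact initial estimate and a constant full rank stack, the least overshoot on $\mathcal O$ is then $\exp((\mathcal J(\nu_0)+o(1))/(\gamma\lambda))$, where $\mathcal J(\nu_0)\approx3.57$.

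**Remark 4 (Superlinear regressors).** Some growth restriction such as Assumption 2 is necessary. Consider quadratic drag, $\ddot h=u-\theta\dot h|\dot h|$, with a constant buffer and $\kappa=\nu-|\tilde\theta|>0$. The constraint implies $\psi_2\ge\kappa\dot h^2$. Suppose that

$$\dot h(0)>h(0)\ge0,\qquad\kappa\dot h(0)>2(1+a_1+a_2+a_1a_2).$$

While these inequalities hold, $\ddot h\ge\kappa\dot h^2/2+\dot h$, so they persist. No admissible motion then exists beyond time $2/(\kappa\dot h(0))$. For a large initial speed and an empty stack, this happens before the first data window closes, whatever the adaptation gain.

## VI. Conclusions

The buffer of a HO-RaCBF can make stabilization impossible even when the constraint is feasible at every state and the plant has no zeros. For matched linear systems with one affine constraint and linear class $\mathcal K$ functions, we traced this effect to a set of blocked real rates. With linear regressors, these rates give exact thresholds for compatibility with an ES-aCLF and for stabilization without data. When the plant has no nonnegative real zero and the confidence sets shrink strictly, the integral of the largest blocked rate, if positive, is the exact overshoot exponent on an open set of safe states. For confidence sets that are not nested we have only the bounds of Corollary 1. The exact exponent in that case remains open, as do the cases of several constraints and bounded inputs.
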